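# A short proof of the learning separation for predicting quantum many-body time-evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandyopadhyay, Molteni, Eisert, Dunjko and Jerbi proved that a quantum learner can efficiently predict the dynamics of an unknown low-intersection Hamiltonian at uniformly random times, whereas a classical learner cannot unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$. We give a short, self-contained proof of both statements. For hardness, we place the last gate of a computation at the midpoint of a mirror-symmetric clock. The time average of one label is then exactly an affine function of the acceptance probability, and no spectral or mixing estimate is needed. For learnability, a difference quotient and one second-derivative bound replace the cluster expansion. The learning problem and the complexity assumption are unchanged, and the sample complexity improves.

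## I. Introduction

Quantum computers are expected to outperform classical ones at simulating many-body systems. An advantage in *learning* about such systems is less obvious, because a classical learner is handed data that it could not have computed. Bandyopadhyay et al. [1] showed that the advantage survives for a natural task: predicting local expectation values after an unknown Hamiltonian with $M$ terms has acted for a random time in $[0,T]$. Their proof rests on a spectral analysis of a clock Hamiltonian, an all-orders cluster expansion, and Schapire's theorems on weak learning [2]. This invites a question:

*How much of this analysis does the separation need?*

We show that the first two components can be dropped, and that a few lines replace the third. Our contributions are the following.

1. We prove classical hardness from an exact identity. If a circuit accepts $z$ with probability $\alpha(z)$, then one label of our hard instance has time average $2-2\alpha(z)$. Hardness follows for every constant error $\varepsilon<1/2$, which includes the range $\varepsilon<1/48$ of Ref. [1].
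2. We prove quantum learnability from Taylor's theorem. The leading factor in the sample complexity is $M^3T^4/\varepsilon^3$, in place of $M^5T^6/\varepsilon^5$.

The intuition behind the identity is as follows. With suitable couplings, the position of the clock is distributed like the number of heads among an odd number of biased coins. We arrange that the computation is finished exactly when heads are in the majority. Replacing $t$ by $T-t$ exchanges heads and tails, so at a uniformly random time the computation is finished with probability exactly $1/2$. An unfinished computation leaves the output qubit in $|0\rangle$, so its contribution is also known exactly.

**Organization of this work.** Section II credits earlier work, and Sections III and IV set up the problem. Sections V and VI present the two halves of the separation, and Section VII compares our argument with the original. Appendices A and B contain the complete proofs. They use no result of Ref. [1].

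## II. Related works

### A. Learning separations

Gyurik and Dunjko [3] developed learning separations based on $\mathsf{BQP}$-complete functions. Molteni, Gyurik and Dunjko [4] used Schapire's results to base such separations on $\mathsf{BQP}\not\subseteq\mathsf{P/poly}$, for an unknown observable at a fixed time. Barthe et al. [5] treated Hamiltonians with logarithmically many unknown parameters, and Lyu [6] treated a transport model with unknown bond phases.

**Relation of the present work to the above.** The closest work is Ref. [1], which contains the only earlier proof of this theorem that we know. We keep its strategy of learning from short times and hiding a computation in long times. Where Refs. [1, 4] invoke Schapire's theorems, we write out the exponential-weights argument of Freund and Schapire [7], with real-valued hypotheses as in Ref. [8].

### B. Clock Hamiltonians

The clock construction is due to Feynman [9]. Peres [10] introduced the couplings that we use, in order to finish a computation at a prescribed time. Christandl et al. [11] rediscovered them for perfect state transfer and related them to the hypercube. The resulting binomial law of the clock is well known; see Ref. [12] for a recent use. Padding with idle gates is standard [13, 14], and swapping data into fresh qubits to bound the interaction degree comes from Oliveira and Terhal [15].

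**Relation of the present work to the above.** Ref. [1] uses uniform couplings and estimates the time-averaged clock distribution from the spectrum. Our observation is that Peres's clock, with a fresh output qubit written at its midpoint, makes the required average exact.

### C. Hamiltonian learning

Estimating coefficients from short-time derivatives is an established method [16, 17]. The operators $P_a,Q_a$ below, and their use with random product states, come from Haah, Kothari and Tang [18]. Bakshi et al. [19] control the error of derivative estimation by a second-order remainder. Measuring terms in groups is also standard; see, for example, Ref. [20].

**Relation of the present work to the above.** We apply this known method to the random-time data. Subtracting the known value of a label at $t=0$ keeps the difference quotient bounded, which accounts for the improved sample complexity.

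## III. Preliminaries

### A. Complexity theory

A promise problem is in $\mathsf{PromiseBQP}$ if a uniform family of polynomial-size quantum circuits decides it with bounded error. We may take the gates to be CNOT, Hadamard and $\pi/8$, and the error on $m$-bit inputs to be at most $2^{-m}$ [21]. The class $\mathsf{P/poly}$ consists of the languages with polynomial-size Boolean circuits. If such circuits decide a $\mathsf{PromiseBQP}$-complete problem on its promise, then $\mathsf{BQP}\subseteq\mathsf{P/poly}$.

### B. Hamiltonians

**Definition 1** (Low-intersection family). Let $E_1,\dots,E_M$ be known, distinct, non-identity Pauli strings on $n$ qubits. Suppose that each acts on $O(1)$ qubits and overlaps at most $\mathfrak d=O(1)$ others. The associated family is
$$H(\lambda)=\sum_{a=1}^M\lambda_aE_a,\qquad\lambda\in[-1,1]^M.$$

In particular, $M=O(n)$. We write $\Delta=\mathfrak d+1$. For each $a$, a single-qubit Pauli operator $P_a$ anticommuting with $E_a$ is fixed, and $Q_a=2iP_aE_a$. Thus $Q_a$ has eigenvalues $\pm2$, and both $P_a$ and $Q_a$ are supported inside the support of $E_a$.

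### C. Standard tools

We use three textbook facts.

- *Hamiltonian simulation* [22]. Given $\lambda$, a quantum computer implements $e^{-iH(\lambda)t}$ to operator-norm error $\xi$ in time $\mathrm{poly}(n,t,1/\xi)$.
- *Hoeffding's inequality* [23]. The average of $k$ independent variables, each in an interval of length $\ell$, deviates from its mean by more than $u$ with probability at most $2e^{-2ku^2/\ell^2}$.
- *Chernoff's bound* [23]. A binomial variable of mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.

## IV. Learning problem

We recall the task of Ref. [1]. A string $x$ of $1+\lceil n\log_26\rceil$ bits specifies a state $|\psi(x)\rangle$. If $x_1=1$, this is the basis state $|x_2\cdots x_{n+1}\rangle$. If $x_1=0$, it is a product of states from $\{|0\rangle,|1\rangle,|\pm\rangle,|{\pm i}\rangle\}$, determined by the remaining bits.

Since $6^n$ is not a power of two, we fix one codeword for each such product state, say its index in base six, and call these codewords *probes*. They make up at least half of the strings with $x_1=0$.

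**Definition 2** (Concept class). Fix a low-intersection family and $T\le\mathrm{poly}(n)$. The concepts are the functions
$$c_\lambda(x,t)=\Big(\langle\psi(x)|e^{iH(\lambda)t}Q_ae^{-iH(\lambda)t}|\psi(x)\rangle\Big)_{a=1}^M,\qquad t\in[0,T].$$

**Definition 3** (Allowed input distributions). A distribution of $(x,t)$ is allowed if $t$ is uniform on $[0,T]$ and independent of $x$, the bit $x_1$ is fair, and the other bits are uniform given $x_1=0$. Given $x_1=1$, their distribution is arbitrary.

**Definition 4** (Efficient PAC-learning condition). A learner receives $\varepsilon,\delta\in(0,1)$ and independent samples $(x,t,c_\lambda(x,t))$. For every $\lambda$ and every allowed distribution, it must output, with probability at least $1-\delta$, a hypothesis $h$ satisfying
$$\mathbb E\,\|h(x,t)-c_\lambda(x,t)\|_\infty\le\varepsilon.$$
The expectation includes any randomness used to evaluate $h$. Training and evaluation must take time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$. For a classical learner, both must be classical.

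Algorithms read real inputs digit by digit. As in Ref. [1], explicit training costs count arithmetic operations. Our learner divides only by numbers that are at least inverse-polynomial, so finite precision suffices.

## V. Quantum learnability

Write $\langle A\rangle_s=\langle s|A|s\rangle$. To a sample with probe state $|s\rangle$, time $t>0$ and label $y$, associate the difference quotients
$$Y_a=\frac34\,\langle P_a\rangle_s\,\frac{y_a-\langle Q_a\rangle_s}{t}.\tag{1}$$
They are easy to compute because $|s\rangle$ is a known product state.

> **Algorithm 1. Training, with coefficient accuracy $\eta\in(0,1]$**
>
> 1. Set $\tau=\eta/(2\Delta^2)$ and $k=\lceil72\Delta^2\eta^{-2}\ln(4M/\delta)\rceil$.
> 2. Call a sample *useful* if $x$ is a probe and $t\in[\tau/2,\tau]$. Keep the first $k$ useful samples, or return $\hat\lambda=0$ if there are fewer.
> 3. For each $a$, return the average $\hat\lambda_a$ of $Y_a$, clipped to $[-1,1]$.

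> **Algorithm 2. Inference at $(x,t)$, with $R$ repetitions**
>
> 1. Greedily color the terms with $\Delta$ colors, so that terms of one color have disjoint supports.
> 2. For each color, repeat $R$ times: prepare $e^{-iH(\hat\lambda)t}|\psi(x)\rangle$ to within $\varepsilon/16$ in norm, and measure all $Q_a$ of that color.
> 3. Return the average outcome of each $Q_a$.

**Theorem 1** (Quantum learnability, informal). *For every low-intersection family, Algorithms 1 and 2 meet the efficient PAC-learning condition.*

*Proof-sketch.* The variable $Y_a$ is bounded by a constant and has mean $\lambda_a+O(t)$. Averaging over short times therefore determines $\lambda$ to accuracy $O(\varepsilon/(MT))$, which suffices for simulation up to time $T$. The formal statement and proof are Theorem 4 in Appendix B. ∎

## VI. Quantum advantage

### A. Classical hardness

**Theorem 2** (Classical hardness, informal). *There is a low-intersection family for which no classical learner meets the efficient PAC-learning condition, even at a fixed error $\varepsilon<1/2$, unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$.*

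*Proof-sketch.* The clock described in the introduction gives a label with time average $2-2\alpha(z)$. A classical learner therefore yields, for each distribution of $z$, a small circuit that correlates with the answer to a $\mathsf{PromiseBQP}$-complete problem. Reweighting the inputs $O(m)$ times gives circuits whose sum has the correct sign on every promised $m$-bit input. The formal statement and proof are Theorem 3 in Appendix A. ∎

### B. Quantum learnability for a classically hard case

Theorem 1 applies to the family of Theorem 2, which establishes the separation. Ref. [1] also shows that its hard instances can be identified exactly from $O(T\log(M/\delta))$ samples. Corollary 1 in Appendix B gives the same guarantee for ours.

## VII. Discussion

### A. Distinction between the present work and earlier work

| Step | Ref. [1] | Present proof |
|---|---|---|
| Time-averaged clock | Diagonalization, trigonometric sums and bounds on oscillating terms | Exchange of heads and tails |
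| Readout | Two-qubit observable with an error term | One qubit, with no error term |
| From learner to circuits | Markov's inequality and Schapire's theorems | One potential function |
| Short-time error | All-orders expansion and cluster counting | One second derivative |
| Inference | Classical shadows | Direct measurement |

The hard Hamiltonians differ, since our couplings depend on the clock position. The theorem of Ref. [1] places no restriction on this.

The hardness calculation in Ref. [1] rescales its observable to norm one. In those units our threshold is $1/4$, which still exceeds $1/48$. That work already remarks that its constant can be improved, so we claim no novelty for the larger threshold.

### B. Summary and future directions

The separation follows from a symmetry of the binomial distribution, a reweighting argument and Taylor's theorem. As in Ref. [1], training is classical and the advantage lies in evaluating the hypothesis. We have not tried to optimize the sample complexity, and its optimal dependence on $M$, $T$ and $\varepsilon$ remains to be determined.

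## Appendix A: Quantum advantage

### 1. A low-intersection clock Hamiltonian

Consider a circuit of one- and two-qubit gates that acts on $|z,0\cdots0\rangle$ and accepts with probability $\alpha(z)$. After each of its gates, swap every qubit that the gate touched with a fresh qubit in state $|0\rangle$, which takes over its role. At the end, swap the answer into one more fresh qubit, called $\mathrm{out}$.

Let $U_1,\dots,U_K$ be the resulting gates. Each qubit meets at most three of them, and $\mathrm{out}$ meets only $U_K$. Append idle gates, acting on no qubits, to reach a total of $L=2K-1$ gates.

Add clock qubits $0,\dots,L$, and define
$$H=\sum_{j=1}^Lw_j\Big(U_j\otimes|01\rangle\langle10|_{j-1,j}+\text{h.c.}\Big),\qquad w_j=\frac{\sqrt{j(2K-j)}}{K},\qquad T=\frac{\pi K}{2}.\tag{A1}$$

We check that $H$ belongs to a family as in Definition 1. The $j$th summand is Hermitian with norm $w_j\le1$, so its Pauli coefficients lie in $[-1,1]$. It is a combination of the at most 64 strings that have $X$ or $Y$ on each of the clock qubits $j-1,j$, and that otherwise act only on the qubits of $U_j$. Different values of $j$ give disjoint sets of strings.

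Take all these strings as terms, together with $E_1=X_{\rm out}$, whose coefficient in $H$ is zero. Each term acts on at most four qubits, and each qubit lies in at most $3\cdot64+1$ terms. The family is therefore low-intersection. Choose $P_1=Y_{\rm out}$, so that $Q_1=2Z_{\rm out}$, and make any valid choice of the other $P_a$.

Let $|j\rangle$ be the clock state with a single $1$, at position $j$. Let $x_z$ be an input with first bit $1$ that encodes $|z,0\cdots0\rangle\otimes|j{=}0\rangle$, with unused bits set to zero. Write $c_1$ for the first component of the concept defined by $H$.

### 2. The time average

**Lemma 1** (Exact readout). *For every $z$,*
$$\frac1T\int_0^Tc_1(x_z,t)\,dt=2-2\alpha(z).$$

*Proof.* The states $\phi_j=U_j\cdots U_1|z,0\cdots0\rangle\otimes|j\rangle$, for $0\le j\le L$, are orthonormal and satisfy
$$H\phi_j=w_j\phi_{j-1}+w_{j+1}\phi_{j+1},\qquad w_0=w_{L+1}=0.$$

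Let $D_j$ be the normalized uniform superposition of the $L$-bit strings of Hamming weight $j$. Each such string has $j$ neighbors of weight $j-1$, so
$$\Big\langle D_{j-1}\Big|\sum_{i=1}^LX_i\Big|D_j\Big\rangle=j\sqrt{\binom Lj\Big/\binom L{j-1}}=Kw_j.$$
Hence $H$ acts on the $\phi_j$ exactly as $K^{-1}\sum_iX_i$ acts on the $D_j$. The latter operator evolves $D_0$ into
$$\big(\cos(t/K)|0\rangle-i\sin(t/K)|1\rangle\big)^{\otimes L}.$$
It follows that $|\langle\phi_j|e^{-iHt}|\phi_0\rangle|^2$ is the probability of $j$ heads among $L$ independent coins, each showing heads with probability $\sin^2(t/K)$.

Let $r(t)$ be the probability of at least $K$ heads. Since $L=2K-1$, this is the probability that heads are in the majority, and there are no ties. Replacing $t$ by $T-t$ exchanges heads and tails. Thus $r(t)+r(T-t)=1$, and $r$ has average $1/2$ on $[0,T]$.

The operator $Z_{\rm out}$ does not act on the clock, so it has no matrix elements between different $\phi_j$. Its expectation in $\phi_j$ is $1$ for $j<K$ and $1-2\alpha(z)$ for $j\ge K$. Therefore
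$$c_1(x_z,t)=2-4\alpha(z)\,r(t),\tag{A2}$$
and averaging proves the claim. ∎

### 3. Classical hardness of learning

**Lemma 2** (Reweighting, after Refs. [7, 8]). *Let $S\subseteq\{0,1\}^m$ be nonempty, let $f:S\to\{\pm1\}$, and let $0<\gamma\le1$. Let $\mathcal G$ be a set of functions $S\to[-1,1]$. Suppose that for every distribution $\mu$ on $S$, some $g\in\mathcal G$ has $\mathbb E_\mu[fg]\ge\gamma$. Then $f=\operatorname{sign}(g_1+\dots+g_B)$ for some $g_1,\dots,g_B\in\mathcal G$, where $B=\lceil4m/\gamma^2\rceil$.*

*Proof.* Given $g_1,\dots,g_i$, put
$$W_i(z)=\exp\Big(-\frac\gamma2f(z)\sum_{l\le i}g_l(z)\Big),\qquad\Phi_i=\sum_{z\in S}W_i(z),$$
and choose $g_{i+1}$ for the distribution $\mu=W_i/\Phi_i$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$\frac{\Phi_{i+1}}{\Phi_i}=\mathbb E_\mu\,e^{-\gamma fg_{i+1}/2}\le1-\frac{\gamma^2}2+\frac{\gamma^2}4\le e^{-\gamma^2/4}.$$
Hence $\Phi_B\le2^me^{-m}<1$. Every $W_B(z)$ is then below $1$, which means that $f(z)\sum_lg_l(z)>0$. ∎

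**Theorem 3** (Classical hardness, formal). *For every $\mathsf{PromiseBQP}$-complete problem, there are a 4-local low-intersection family, a time $T=O(n)$ and a family of allowed distributions with the following property. If a randomized polynomial-time classical learner meets the condition of Definition 4 on these distributions for some constants $\varepsilon<1/2$ and $\delta<1$, then $\mathsf{BQP}\subseteq\mathsf{P/poly}$.*

*Proof.* For each input length $m$, apply the construction (A1) to a circuit that decides the problem with error at most $2^{-m}$. Then $n=\mathrm{poly}(m)$ and $T\le n$. Let $S$ be the set of promised $m$-bit inputs, which we may assume is nonempty. Put $f=1$ on yes-instances and $f=-1$ on no-instances, so that
$$f(z)\big(2\alpha(z)-1\big)\ge1-2^{1-m}\qquad(z\in S).$$

For a distribution $\mu$ on $S$, consider the allowed distribution in which, given $x_1=1$, we have $x=x_z$ with $z\sim\mu$. The learner succeeds with positive probability, so some training run produces a hypothesis of error at most $\varepsilon$. Let $h_1$ be its first component, clipped to $[-2,2]$. Clipping cannot increase the error, and $\Pr[x_1=1]=1/2$, so
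$$\mathbb E\,|h_1(x_z,t)-c_1(x_z,t)|\le2\varepsilon.$$
By Lemma 1, the time average of $1-c_1(x_z,t)$ is $2\alpha(z)-1$. With $\gamma=(1-2\varepsilon)/8$ and $m$ sufficiently large, we obtain
$$\mathbb E\big[f(z)\big(1-h_1(x_z,t)\big)\big]\ge1-2^{1-m}-2\varepsilon\ge4\gamma.$$

The time $t$ and the coins of $h_1$ are independent of $z$. We can therefore fix them so that the expectation over $z$ alone is at least $4\gamma$. Then
$$g(z)=\frac{1-h_1(x_z,t)}4$$
takes values in $[-1,1]$ and satisfies $\mathbb E_\mu[fg]\ge\gamma$. Hard-wire the coins and the polynomially many digits of $t$ and of the training data that can be read. This gives a Boolean circuit for $g$, whose size is bounded by a polynomial in $m$ independent of $\mu$.

By Lemma 2, $f$ is the sign of a sum of the outputs of $O(m)$ such circuits. So the complete problem has polynomial-size circuits, and $\mathsf{BQP}\subseteq\mathsf{P/poly}$. ∎

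**Remark.** The exact value of $T$ is only a convenience. The function $r\ge0$ has average $1/2$ between any two consecutive multiples of $\pi K/2$. For any polynomial $T\ge\pi K/2$, its average $\bar r$ on $[0,T]$ is therefore at least $1/4$. By Eq. (A2), the same proof with $2-2\bar r-h_1$ in place of $1-h_1$ gives hardness for every $\varepsilon<1/4$.

## Appendix B: Quantum learnability

### 1. The difference quotient

**Lemma 3** (One probe). *Fix $t>0$, and let $|s\rangle$ be a uniformly random probe state. The variable in Eq. (1) satisfies*
$$|Y_a|\le3\Delta,\qquad|\mathbb E_sY_a-\lambda_a|\le\Delta^2t.$$

*Proof.* Drop the index $a$ from $P,Q,E,Y$. Write $H=H(\lambda)$ and $Q(t)=e^{iHt}Qe^{-iHt}$, so that the label is $\langle Q(t)\rangle_s$. At most $\Delta$ terms of $H$ meet the support of $E$. Hence, for all $t$,
$$\|[P,H]\|\le2\Delta,\qquad\|Q'(t)\|=\|[H,Q]\|\le4\Delta.$$
The second bound gives $\|Q(t)-Q\|\le4\Delta t$, and thus $|Y|\le3\Delta$.

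On the qubit of $P$, only the two eigenstates of $P$ have $\langle P\rangle_s\ne0$, and each occurs with probability $1/6$. Every other qubit averages to $I/2$. Therefore
$$3\,\mathbb E_s\big[\langle P\rangle_s\,|s\rangle\langle s|\big]=2^{-n}P,$$
which gives
$$\mathbb E_sY=\frac{F(t)-F(0)}{4t},\qquad F(t)=2^{-n}\operatorname{Tr}\big(PQ(t)\big).$$

From $Q=2iPE$ and $PE=-EP$ we get $i[Q,P]=4E$. Using $Q'(t)=i[H,Q(t)]$, cyclicity of the trace and orthogonality of Pauli strings,
$$F'(0)=2^{-n}\operatorname{Tr}\big(H\,i[Q,P]\big)=4\lambda_a,$$
$$|F''(t)|=2^{-n}\big|\operatorname{Tr}\big([P,H]\,Q'(t)\big)\big|\le8\Delta^2.$$
Taylor's theorem yields $|F(t)-F(0)-4\lambda_at|\le4\Delta^2t^2$. Dividing by $4t$ finishes the proof. ∎

### 2. Sample and time complexity

We assume $T\ge1$. For $T<1$, replace $\tau$ by $\min\{\tau,T\}$; the proofs then hold with $T$ replaced by $1$ in the choice of $\eta$ and in the final bounds.

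**Lemma 4** (Training). *Given $N=\lceil16kT/\tau\rceil=O(\Delta^4T\eta^{-3}\log(2M/\delta))$ samples from any allowed distribution, Algorithm 1 achieves $\|\hat\lambda-\lambda\|_\infty\le\eta$ with probability at least $1-\delta$.*

*Proof.* A sample is useful with probability at least $\frac14\cdot\frac{\tau}{2T}$, so the expected number of useful samples is at least $2k$. By Chernoff's bound, there are fewer than $k$ with probability at most $e^{-k/4}\le\delta/2$.

Condition on which samples are useful, and suppose there are at least $k$. The retained samples are independent, and each has a uniform probe state independent of its time. By Lemma 3, each $Y_a$ lies in $[-3\Delta,3\Delta]$ and has mean within $\Delta^2\tau\le\eta/2$ of $\lambda_a$. By Hoeffding's inequality, the probability that any of the $M$ averages deviates from its mean by more than $\eta/2$ is at most
$$2Me^{-k\eta^2/(72\Delta^2)}\le\delta/2.$$
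Clipping cannot increase the error. ∎

**Theorem 4** (Quantum learnability, formal). *For every low-intersection family, Algorithms 1 and 2 satisfy Definition 4 using*
$$N=O\Big(\frac{\Delta^4M^3T^4}{\varepsilon^3}\log\frac{2M}\delta\Big)$$
*samples and $O(MN)$ training operations. Each prediction uses $\tilde N=O(\Delta\varepsilon^{-2}\log(2M/\delta))$ simulation runs and time $O(\tilde N(M+t_{\rm sim}))$, where $t_{\rm sim}=\mathrm{poly}(n,1/\varepsilon)$. After successful training, the $\ell_\infty$ error at every input $(x,t)$ is at most $\varepsilon$, both in expectation and with probability at least $1-\delta$.*

*Proof.* Apply Lemma 4 with $\eta=\varepsilon/(16MT)$, and suppose that training succeeds. Put $H=H(\lambda)$ and $\hat H=H(\hat\lambda)$. Integrating the derivative of $u\mapsto e^{-iH(t-u)}e^{-i\hat Hu}$ over $[0,t]$ gives
$$\|e^{-iHt}-e^{-i\hat Ht}\|\le t\,\|H-\hat H\|\le TM\eta=\varepsilon/16.$$
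The state prepared in Algorithm 2 is thus within $\varepsilon/8$ of the true state. Since $\|Q_a\|=2$, each measurement has mean within $\varepsilon/2$ of the corresponding component of $c_\lambda(x,t)$.

Observables of one color have disjoint supports, so they can be measured together. By Hoeffding's inequality, the largest of the $M$ sampling errors exceeds $u$ with probability at most $\min\{1,2Me^{-Ru^2/8}\}$. Integrating over $u$ bounds its expectation by $O(\sqrt{\log(2M)/R})$. A suitable $R=O(\varepsilon^{-2}\log(2M/\delta))$ therefore makes it at most $\varepsilon/2$, both in expectation and with probability at least $1-\delta$.

Training costs $O(M)$ operations per sample. Inference uses $\tilde N=\Delta R$ runs, each consisting of one Hamiltonian simulation and $O(M)$ further operations. ∎

### 3. Quantum learnability of the classically hard instance

**Corollary 1** (Exact identification). *The hard family can be chosen with the following property. Restrict it to the Hamiltonians (A1) with a given wiring and with gates from a fixed finite set containing those of the hard circuit. The restricted class is still classically hard, and $O(T\log(2M/\delta))$ samples identify the target exactly with probability at least $1-\delta$.*

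*Proof.* Before appending the idle gates in Appendix A, double $K$ by inserting idle gates at the start of the circuit. Lemma 1 is unaffected. Theorem 3 uses only one target for each $m$, so it applies to the restricted class.

Every non-idle gate now has $K/2<j\le K$, and hence $w_j\ge\sqrt3/2$. Each unknown coefficient is such a known $w_j$ times an element of a finite set independent of $n$. Its possible values are therefore separated by a constant. Apply Lemma 4 with a constant $\eta$ below half this separation, and round. ∎
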